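# Non-Uniform Proper Positive-Only Learning Can Be Arbitrarily Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-only learner is trained on positive examples and tested on examples of both labels. Ben-David, Mansouri, Mehrotra and Zampetakis characterized proper learnability in this model and showed that $\tilde O((d+\log\frac1\delta)/\varepsilon)$ examples always suffice for a learnable class of VC dimension $d$. They suggested that analogous results hold for non-uniform learning, where the sample size may depend on the target. We determine how far this analogy goes.

Over countable domains it holds: we characterize non-uniform proper learnability, and show that any rate of convergence can be improved to nearly $1/n$. Over the real line it fails by any prescribed amount. For every nondecreasing unbounded $\varphi$, we construct a countable class of finite unions of intervals whose sample complexity for Borel proper learners is essentially $\varphi(\Theta(\frac1{\varepsilon\delta}))/\varepsilon$. The slow convergence occurs even on a single fixed distribution. On a larger domain, the same bounds hold without the Borel assumption.

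## 1 Introduction

In learning from positive-only samples [Nat87], there is an unknown distribution $D$ on a domain $\mathcal X$ and an unknown target $\ell$ in a class $\mathcal H$ of subsets of $\mathcal X$, with $D(\ell)>0$. The learner sees independent examples from $D_+=D(\cdot\mid\ell)$. Its output $h$ has error $\operatorname{err}_D(h,\ell)=D(h\triangle\ell)$. The learner is *proper* if $h$ always lies in $\mathcal H$.

Ben-David, Mansouri, Mehrotra and Zampetakis [BMMZ26] proved that proper learnability is equivalent to finite VC dimension together with *uniform exterior separability*. Their learner randomizes so that each possibly negative point is included with probability at most about $\varepsilon\delta$. Lowering this probability costs no examples, which is why their sample complexity is nearly linear in $1/\varepsilon$ and logarithmic in $1/\delta$.

They also studied the following weaker requirement.

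**Definition 1 (Non-uniform learning).** $\mathcal H$ is *non-uniformly properly learnable* from positive-only samples if there are a proper learner and a function $m$ with the following property. For all $\varepsilon,\delta,\ell,D$ and all $n\ge m(\varepsilon,\delta,\ell)$, the output on $n$ examples has error at most $\varepsilon$ with probability at least $1-\delta$.

They separated this notion from uniform learnability and from consistency [BMMZ26, Theorem 8], and left its characterization, as well as optimal rates, for future work. With examples of both labels, non-uniformity is cheap: the $i$-th concept of any countable class is properly learned from $O((\log i+\log\frac1\delta)/\varepsilon)$ examples. This leads to our question:

> *Do the characterization and the near-linear sample complexity of proper positive-only learning survive when the sample size may depend on the target?*

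**Our contributions.**

1. **Arbitrary sample complexity (Theorem 3).** On the real line, spreading out the false positives can cost any prescribed number of examples. Our upper and lower bounds hold jointly in $\varepsilon$ and $\delta$. Possible sample complexities include $\Theta(1/(\varepsilon^2\delta))$ and $2^{\Theta(1/(\varepsilon\delta))}$.
2. **Further separations (Corollary 4, Theorem 5).** There need not be one learner that is optimal for all $\varepsilon$ and $\delta$. The slow convergence also persists on a fixed distribution.
3. **A characterization over countable domains (Theorem 6).** There, non-uniform proper learnability is equivalent to a stratified form of exterior separability, and it implies a nearly linear rate. So our examples need an uncountable domain.
4. **The role of measurability (Theorem 7).** The lower bounds on the real line concern Borel learners, and under the continuum hypothesis this restriction is necessary. On a larger domain they hold against all learners, in ZFC.

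### 1.1 Related Work

**Proper Positive-Only Learning.** The closest work is [BMMZ26]. We borrow its method of spreading false positives, and its method of obtaining a separating distribution by running a learner on a uniform distribution. Ben-David, Mansouri and Mehrotra [BMM26] showed that *deterministic* uniform learnability depends on the size of the domain and can be independent of ZFC. Our lower bounds allow unlimited randomness. We know of no earlier characterization, or superlinear lower bound, for the non-uniform problem.

**Non-Uniform and Universal Learning.** With both labels, the non-uniformly learnable classes are the countable unions of VC classes [BI94]. Optimal learning curves are then exponential, linear or arbitrarily slow [BHMvHY21]. Sample complexities of arbitrary growth are known in distribution learning [LB24]. Combining hard instances into one distribution, as in Theorem 5, is a standard technique [AL98].

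**Estimating the Maximum.** Our lower bound embeds a problem of the type introduced in [BHMSY19]: find a member of a given family with nearly full probability. Asilis et al. [ADDST25] embedded such problems in proper multiclass learning. Hart [Har19] used Baire category to show that the problem for finite subsets of $[0,1]$ has no Borel learner. We need problems that do have Borel learners, but only at a prescribed cost. For this we combine category with percolation on a randomly labeled tree.

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $U_S$ for the uniform distribution on a finite set $S$, and $U_x$ for the point mass at $x$. The error of $h$ is a convex combination of its *false-negative rate* $D_+(\mathcal X\setminus h)$ and its *false-positive rate* $D(h\mid\mathcal X\setminus\ell)$. The latter is taken to be $0$ if $D(\ell)=1$.

**Learners.** Learners may be randomized, and are not told $\varepsilon$ or $\delta$ unless we say so. For each fixed sample $S$, the events $\{x\in A(S)\}$ are assumed measurable. Our lower bounds allow the learner to use the order of the sample; our upper bounds do not need it. For a countable class on the real line, a proper learner $A$ is *Borel* if $S\mapsto\Pr[A(S)=h]$ is Borel on $\mathcal X^n$ for all $n$ and $h$.

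**Version space and closure.** For a class $\mathcal C$, let $\mathcal C_S=\{h\in\mathcal C:S\subseteq h\}$ and $\operatorname{CLOS}_{\mathcal C}(S)=\bigcap\mathcal C_S$. We say that $\mathcal C$ *realizes* $S$ if $\mathcal C_S\neq\emptyset$. The class of finite intersections of members of $\mathcal C$ is $\mathcal C_\cap$. Empty intersections equal $\mathcal X$.

A finite set $T$ is a *star* of $\mathcal C$ if for each $x\in T$ some $h\in\mathcal C$ has $h\cap T=T\setminus\{x\}$ (cf. [Han24]). The stars are exactly the finite sets shattered by $\mathcal C_\cap$.

**Cores.** A *rule* $F$ maps finite subsets of $\mathcal X$ to subsets of $\mathcal X$, with the relation $x\in F(\{x_1,\dots,x_n\})$ measurable. It has *cores of size $k$* if every finite $S$ has a subset $T$ of size at most $k$ such that
$$S\subseteq F(S')\subseteq F(S)\qquad\text{whenever } T\subseteq S'\subseteq S.$$
If two rules have cores of sizes $k$ and $k'$, their intersection has cores of size $k+k'$. We use the following form of the stable compression bound of [BHMZ20], proved in Appendix A.

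**Lemma 1.** *Let $F$ have cores of size $k\ge1$, let $S\sim P^n$, and put $e=P(\mathcal X\setminus F(S))$. Then $\mathbb E\,e\le k/(n+1)$, and $\Pr[e>\varepsilon]\le4^k\exp(-\varepsilon n/4)$ for all $\varepsilon\in(0,1)$.*

## 3 Characterizing Conditions

The next condition is a stratified version of the distributional exterior separability of [BMMZ26]. Closures are taken within one stratum, while the separating hypotheses may come from the whole class.

**Definition 2 (Stratified Exterior Separability).** $\mathcal H$ satisfies *stratified exterior separability* (SES) if it is the union of classes $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ such that, for each $k$:

- (a) $\operatorname{VCdim}((\mathcal C_k)_\cap)<\infty$.
- (b) For every finite nonempty $S$ realized by $\mathcal C_k$ and every $\eta>0$, some distribution $\mu$ on $\mathcal H_S$ has $\Pr_{h\sim\mu}[x\in h]\le\eta$ for all $x\notin\operatorname{CLOS}_{\mathcal C_k}(S)$.

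For countable classes it is enough to look at pairs of concepts.

**Proposition 2.** *A countable class satisfies SES if and only if the following holds. For all $g,g'\in\mathcal H$, all finite nonempty $S\subseteq g\cap g'$ and all $\eta>0$, some distribution on $\mathcal H_S$ includes each point outside $g\cap g'$ with probability at most $\eta$.*

*Proof.* For necessity, use a stratum containing $g$ and $g'$. For sufficiency, use finite strata and induct on the number of concepts containing $S$. Draw $h$ from a distribution for $g_1\cap\dots\cap g_{r-1}$, and then draw from a distribution for $h\cap g_r$, both at level $\eta/2$. A point outside $g_1\cap\dots\cap g_r$ is included with probability at most $\eta$. ∎

## 4 Our Results

Throughout, $\varphi:\mathbb N\to\{4,5,\dots\}$ is nondecreasing and unbounded.

**Theorem 3 (Arbitrary sample complexity).** *For every $\varphi$ there are a countable class $\mathcal H_\varphi$ of finite unions of intervals in $(0,2]$ and concepts $\ell_1,\ell_2\in\mathcal H_\varphi$ such that:*

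1. *A Borel proper learner that is told $\varepsilon$ achieves*
$$m(\varepsilon,\delta,\ell)\le\frac{32}{\varepsilon}\Big(\varphi\big(\lceil\tfrac{2}{\varepsilon\delta}\rceil\big)+\ln\tfrac2\delta+c_\ell\Big),$$
*where $c_\ell$ depends only on the target.*
2. *Let $\varepsilon\le\frac1{16}$ and $\delta\le\frac1{100}$. Suppose that a Borel proper learner, which may be told $\varepsilon$ and $\delta$, has error at most $\varepsilon$ with probability at least $1-\delta$ from $n$ examples, for both targets $\ell_1,\ell_2$ and all finitely supported $D$. Then*
$$n>\frac1{128\,\varepsilon}\,\varphi\big(\lfloor\tfrac1{200\,\varepsilon\delta}\rfloor\big).$$

Thus both the near-linear dependence on $1/\varepsilon$ and the logarithmic dependence on $1/\delta$ can fail by any amount. A third feature of the uniform theory, that one learner serves all $\varepsilon$ and $\delta$, fails as well.

**Corollary 4 (No simultaneously optimal learner).** *Let $\varphi(M)=4M$. A bound $m(\varepsilon,\delta,\ell)\le C_\ell/(\varepsilon^2\delta)$ is achieved on $\mathcal H_\varphi$ by a Borel proper learner that is told $\varepsilon$. It is achieved by no Borel proper learner that is told neither parameter.*

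**Learning curves.** The next result shows that $\mathcal H_\varphi$ is learnable in the exact sense of Definition 1, and determines its optimal learning curve. For $n\ge\varphi(1)$, let $M_n$ be the largest $M$ with $M\varphi(M)\le n$.

**Theorem 5 (A fixed hard distribution).**

1. *Some Borel proper learner for $\mathcal H_\varphi$ has expected error at most $2/M_n$, for every target $\ell$, every $n\ge n_0(\ell)$ and every $D$.*
2. *For every Borel proper learner there are a target in $\{\ell_1,\ell_2\}$ and a single distribution on which its expected error is at least $2^{-14}/M_n$ for infinitely many $n$.*

Suitable choices of $\varphi$ give the optimal rates $(\log n)/n$, $1/\log n$, and $n^{-\alpha}$ for any $\alpha\in(0,1)$. The slowdown is due to properness, since an improper histogram rule learns $\mathcal H_\varphi$ at rate $g(n)/n$ for any $g(n)\to\infty$ (Appendix B.1).

**Countable domains.** Nothing of this kind can happen over a countable domain, even for uncountable classes.

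**Theorem 6 (Characterization).** *For a class $\mathcal H$ over a countable domain, the following are equivalent:*

1. *There are a proper learner and a positive sequence $R(n)\to0$ such that the expected error is $O(R(n))$ for each $\ell$ and $D$, with a constant that may depend on both.*
2. *$\mathcal H$ is non-uniformly properly learnable from positive-only samples.*
3. *$\mathcal H$ satisfies SES.*
4. *For every $g(n)\to\infty$, some proper learner has $\Pr[\operatorname{err}>\varepsilon]\le\exp(g(n)-\varepsilon n/4)$ for every $\ell$, every $n\ge n_0(\ell)$, and all $D$ and $\varepsilon\in(0,1)$.*

*Moreover, some such class does not admit expected error $C_\ell/n$ uniformly over $D$, even for improper learners.*

Items 2 and 3 remain equivalent for classes of finite VC dimension on any domain, for countably supported distributions, and the sample complexity is again nearly linear (Appendix C.1).

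**Theorem 7 (Arbitrary learners).** *For every $\varphi$ there is a class over a larger domain for which the bounds of Theorems 3 and 5 hold with the word "Borel" deleted, and with larger absolute constants in the upper bounds.*

## 5 Technical Overview

**The class.** Let $\mathcal X=(0,2]$. Call a set *simple* if it is a finite union of intervals $(a,b]$ with rational endpoints. Identify each $x\in(0,1]$ with its binary expansion that has infinitely many ones. Integers $0=a_0<a_1<\dots<a_K$ define $K$ *blocks* of positions $\{a_{t-1}+1,\dots,a_t\}$, and the simple set
$$G_a=\{x\in(0,1]: x\text{ has a digit }1\text{ in each of the }K\text{ blocks}\}.$$
A set $h$ is *$K$-thin* if $h\cap(0,1]\subseteq G_a$ for some $a$ with $K$ blocks. It is *$M$-wide* if it contains an interval $(b,b+\frac1M]\subseteq(1,2]$. Put
$$\ell_1=(0,\tfrac32],\qquad \ell_2=(0,1]\cup(\tfrac32,2],$$
$$\mathcal H_\varphi=\{\ell_1,\ell_2\}\cup\{h\text{ simple}: h\text{ is }M\text{-wide and }\varphi(M)\text{-thin for some }M\in\mathbb N\}.$$
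Thinness is preserved when $K$ decreases, and wideness is preserved when $M$ increases. Hence
$$\text{for every }M\ge2,\text{ every }h\in\mathcal H_\varphi\text{ is }M\text{-wide or }\varphi(M)\text{-thin.}\tag{1}$$

When all examples lie in $(0,1]$, every point of $(1,2]$ may be negative. A learner that wants few false positives must therefore be thin. Fitting the sample is no obstacle, since every finite set is $K$-thin for every $K$. The difficulty is that a $K$-thin output needs order $K$ examples to generalize.

**Why thin outputs do not generalize.** The usual argument with a prior over distributions is unavailable here. The average of the prior is itself a distribution on $(0,1]$, and some $G_a$ covers almost all of it. We instead build $K$ points digit by digit, in response to the learner.

For a small subset of the points, we extend their expansions until the learner, when shown that subset, commits to blocks among the positions already written. Baire category makes this possible. Meanwhile the other points receive zeros. The danger is that, after many subsets have been treated, the written positions split into $K$ blocks in each of which almost every point has a one.

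To prevent this, we schedule the subsets along the leaves of a binary tree. Each node is labeled by a point, and that point receives only zeros throughout the node's subtree. With random labels, a typical small subset avoids some root-to-leaf path, so it can be scheduled. On the other hand, any $K$ blocks determine a subtree with at least $K$ nodes, and $G_a$ misses every point that labels this subtree.

**Why countable domains are different.** On $\mathbb N$, the learner can cut a closure off at the largest example and apply exterior separability to the resulting finite set. For the converse, we first obtain strata on which exterior points are included with probability at most $1/4$. We reduce $1/4$ to any $\eta$ by using the fact that every output of a proper learner is itself a legitimate target.

## 6 Conclusion and Future Work

The theory of [BMMZ26] extends to non-uniform learning over countable domains, with an arbitrarily small but unavoidable loss in the rate. Over the real line, non-uniform proper learnability by Borel learners implies no quantitative bound at all, even for countable classes of unions of intervals. We leave open the characterization for classes of infinite VC dimension over uncountable domains.

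## A Additional Preliminaries

**Baire category.** For finite $I$, a *cylinder* in $(\{0,1\}^{\mathbb N})^I$ fixes a finite prefix of each coordinate. Under binary expansion, $(0,1]^I$ is a comeager Borel subset of this space, with its usual Borel sets. The Baire category theorem and the Baire property of Borel sets [Kec95, §8] give the following fact.

> If countably many Borel sets cover $(0,1]^I$, then every cylinder has a subcylinder in which one of them is comeager.

We also use that the preimage of a meager set under a coordinate projection is meager.

**Proof of Lemma 1.** Among $n+1$ examples, fix at most $k$ positions that hold a core. The example in any other position belongs to $F$ of the remaining $n$ examples. Exchangeability gives the first bound.

The second bound is trivial if $n<2k$. Otherwise, form $2k$ disjoint groups of $\lfloor n/2k\rfloor$ positions. Some $k$ groups avoid the positions of a core. Let $S'$ consist of the examples outside those groups. If $e>\varepsilon$, then $F(S')\subseteq F(S)$ misses mass more than $\varepsilon$, yet it contains all the omitted examples, of which there are at least $n/4$. For a fixed choice of groups this has probability at most $\exp(-\varepsilon n/4)$, and there are at most $4^k$ choices. ∎

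## B Proof of Main Results

### B.1 The Learner

For $K\ge\varphi(1)$ we define two rules.

*The histogram rule.* Let $j$ be largest with $2\cdot j!\le K$, and divide $(0,2]$ into half-open cells of length $1/j!$. Let $\Pi_K(S)$ be the union of the cells that meet $S$. One point from each such cell forms a core, of size at most $K$. Suppose that the endpoints of $\ell$ have common denominator $q$, and put $c_\ell=2\cdot q!$. If $K\ge c_\ell$ and $S\subseteq\ell$, then $\Pi_K(S)\subseteq\ell$. By Lemma 1, this improper rule then has expected error at most $K/(n+1)$.

*The greedy rule.* Put $a_0=0$. For $t\in[K]$, let $a_t>a_{t-1}$ be least such that every point of $S\cap(0,1]$ has a one in $\{a_{t-1}+1,\dots,a_t\}$. Let $\Gamma_K(S)=G_a\cup(1,2]$. If $S$ meets $(0,1]$, keep for each $t$ a point whose first one after position $a_{t-1}$ is at $a_t$. By induction on $t$, every subset of $S$ containing the kept points produces the same $a$. So $\Gamma_K$ has cores of size $K$.

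Let $M(K)$ be the largest $M$ with $\varphi(M)\le K$. Divide $(1,2]$ into $M(K)$ equal half-open intervals, and let $J$ be a uniformly random one of them. Define
$$A_K(S)=\big(\Pi_K(S)\cap\Gamma_K(S)\big)\cup J.$$
This set is simple, $M(K)$-wide and $K$-thin, so it belongs to $\mathcal H_\varphi$. The learner $A_K$ is Borel. For $K<\varphi(1)$, let $A_K$ output $\ell_1$.

For $K\ge\max\{c_\ell,\varphi(1)\}$ we have two bounds:

- **False negatives.** The false-negative rate satisfies the bounds of Lemma 1 with $k=2K$.
- **False positives.** Every false positive lies in $J$, so the expected false-positive rate is at most $1/M(K)$.

### B.2 Thin Outputs Do Not Generalize

Consider the complete binary tree in which each root-to-leaf path has $K$ nodes. A *rooted subtree* is a nonempty set of nodes closed under taking ancestors.

**Lemma 8.** *Let $K\ge4$, and let $\mathbf I$ be a random subset of $[K]$ with $\Pr[|\mathbf I|\le K/4]\ge1/2$. There is a labeling $\lambda$ of the nodes by elements of $[K]$ such that:*

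- *(i) every rooted subtree with at least $K$ nodes carries more than $K/16$ distinct labels;*
- *(ii) with probability at least $1/4$, some root-to-leaf path has no label in $\mathbf I$.*

*Proof.* Choose the labels uniformly, independently of each other and of $\mathbf I$.

It suffices to check (i) for subtrees with exactly $K$ nodes. Their number is at most the $K$-th Catalan number, which is at most $4^K$. There are at most $2^K$ label sets of size at most $K/16$. So (i) fails with probability at most $4^K2^K16^{-K}\le1/16$.

Now fix $I$ with $|I|\le K/4$. Let $\theta_r$ be the probability that a tree with $r$ levels has a root-to-leaf path with no label in $I$. Then $\theta_1\ge3/4$ and
$$\theta_{r+1}\ge\tfrac34\big(1-(1-\theta_r)^2\big).$$
By induction, $\theta_r\ge2/3$ for all $r$.

Hence, with probability at least $\frac13-\frac1{16}>\frac14$ over the labels and $\mathbf I$, property (i) holds and some path avoids $\mathbf I$. Averaging over the labels gives the required labeling. ∎

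**Proposition 9.** *Let $A$ be a Borel proper learner for $\mathcal H_\varphi$. Let $M\ge2$ and $K=\varphi(M)$, and let $p\in(0,1]$ satisfy $np\le K/8$. Let $Q$ be a finitely supported distribution on $(0,1]$. Then there is a distribution $\pi=\frac1K\sum_{i=1}^KU_{x_i}$ on $(0,1]$ with the following property. On $n$ examples from $(1-p)Q+p\pi$, with probability at least $1/8$, the output $h$ is $M$-wide or has $\pi(\mathcal X\setminus h)>1/16$.*

*Proof.* Generate the sample from $n$ independent symbols. Each symbol is, with probability $p$, a uniform index $i\in[K]$ standing for $x_i$, and otherwise a point drawn from $Q$. Let $\mathbf I$ be the set of indices drawn. Its law does not depend on the points $x_i$. Since $\mathbb E|\mathbf I|\le K/8$, Markov's inequality shows that Lemma 8 applies. Fix the resulting labeling $\lambda$.

*Step 1 (Settled outputs).* Call $h$ *$L$-settled* if it is $M$-wide, or if $h\cap(0,1]\subseteq G_a$ for some $a$ with $K$ blocks and $a_K\le L$. By (1), each $h\in\mathcal H_\varphi$ is $L$-settled for all large $L$.

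Let $I$ be a possible value of $\mathbf I$. Conditionally on $\mathbf I=I$, the law of the output depends only on $x_I=(x_i)_{i\in I}$. Let $E_{I,L}$ be the set of $x_I\in(0,1]^I$ for which the output is $L$-settled with conditional probability at least $1/2$. These sets are Borel, they increase with $L$, and they cover $(0,1]^I$.

*Step 2 (Writing the digits).* We maintain binary words $w_1,\dots,w_K$ of equal length, initially empty. Visit the leaves from left to right. At a leaf $v$, first append a zero to every word. Then go through all possible values $I$ of $\mathbf I$ that contain no label of the path from the root to $v$. *Treat* each of them as follows.

- Extend the words $w_i$ with $i\in I$ so that some $E_{I,L}$ is comeager in their cylinder. This is possible by Appendix A.
- Pad all $K$ words with zeros to a common length of at least $L$.

Let $L^*$ be the final length. Comeagerness passes to subcylinders. So for each treated $I$, the condition $x_I\in E_{I,L^*}$ holds on a comeager subset of the final cylinder. There are finitely many such conditions. Choose $x_1,\dots,x_K\in(0,1]$ that extend the words and satisfy all of them.

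By (ii), $\mathbf I$ is a treated set with probability at least $1/4$. The output is therefore $L^*$-settled with probability at least $1/8$.

*Step 3 (Blocks among the written positions miss many points).* It remains to show that if $a$ has $K$ blocks and $a_K\le L^*$, then $x_i\notin G_a$ for more than $K/16$ indices $i$.

The *span* of a node $u$ is the interval of positions written while visiting the leaves of its subtree. No set treated at those leaves contains $\lambda(u)$. Hence $x_{\lambda(u)}$ is zero throughout the span of $u$.

For $t\in[K]$, let $v_t$ be the lowest node whose span contains the $t$-th block. Let $T$ consist of the nodes $v_t$ and their ancestors. For each $u\in T$, the point $x_{\lambda(u)}$ vanishes on a whole block, so it lies outside $G_a$.

If some $v_t$ is a leaf, then $T$ contains a path with $K$ nodes. Otherwise, for each $t$, the $t$-th block meets the spans of both children of $v_t$. It therefore contains the last position in the span of the left child. The blocks are disjoint, so the nodes $v_t$ are distinct. In both cases $|T|\ge K$, and (i) completes the proof. ∎

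### B.3 Proof of Theorem 3 and Corollary 4

**Part 1 (Upper bound).** Run $A_K$ with $K=\lfloor\varepsilon n/32\rfloor$. If $n$ is at least the stated bound, then $K\ge c_\ell$ and $M(K)\ge2/(\varepsilon\delta)$. By Markov's inequality, the false-positive rate exceeds $\varepsilon$ with probability at most $\delta/2$. The false-negative rate exceeds $\varepsilon$ with probability at most
$$16^Ke^{-\varepsilon n/4}\le e^{-\varepsilon n/8}\le\delta/2.$$

**Part 2 (Lower bound).** We prove a stronger claim. Suppose that the learner, on the same targets and distributions and with the same $n$, also has error at most $\varepsilon'\le1/16$ with probability at least $15/16$. Put $M=\lfloor1/(200\varepsilon\delta)\rfloor$, so that $M\ge8$. We claim that
$$n>\frac{\varphi(M)}{128\,\varepsilon'}.\tag{2}$$
The theorem is the case $\varepsilon'=\varepsilon$.

Suppose that (2) fails. Apply Proposition 9 with $p=16\varepsilon'$ and $Q=U_1$, and put $P=(1-p)Q+p\pi$. Under $D=P$ and the target $\ell_1$, an output with $\pi(\mathcal X\setminus h)>1/16$ has error more than $\varepsilon'$. This has probability at most $1/16$. So on a sample from $P$, the output is $M$-wide with probability at least $1/16$. Every $M$-wide set contains one of the points $1+i/M$, $i\in[M]$.

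Let $q=\lfloor1/(4\varepsilon)\rfloor\ge1/(5\varepsilon)$. Split these $M$ points into at most $M/q+2$ nonempty groups of size at most $q$, each lying inside $(1,\frac32]$ or inside $(\frac32,2]$. Each group $N$ is disjoint from one of $\ell_1,\ell_2$. For that target and $D=\frac12P+\frac12U_N$ we have $D_+=P$, and an output meeting $N$ has error at least $1/(2q)>\varepsilon$. So each group is met with probability at most $\delta$. A union bound gives
$$\tfrac1{16}\le\delta(5\varepsilon M+2)\le\tfrac1{40}+\tfrac1{50},$$
which is false. ∎

**Proof of Corollary 4.** The first claim follows from Part 1. For the second, suppose such a learner exists, and let $C=\max\{C_{\ell_1},C_{\ell_2}\}$. For large $n$, inequality (2) applies with $\varepsilon=1/16$, $\delta=256C/n$ and $\varepsilon'=4\sqrt{C/n}$. It gives $n=\Omega(n^{3/2})$, a contradiction. ∎

### B.4 Proof of Theorem 5

**Part 1.** Run $A_K$ with $K=\lfloor n/M_n\rfloor$. Then $K\ge\varphi(M_n)\to\infty$ and $M(K)\ge M_n$. Once $K\ge c_\ell$, the expected error is at most $\max\{2K/(n+1),\,1/M_n\}\le2/M_n$.

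**Part 2.** Put $n_0=1$. Choose $\varphi(1)\le n_1<n_2<\cdots$ growing so fast that
$$p_s:=\frac1{8(M_{n_s}+1)}\le\frac{2^{-s}}{16\,n_{s-1}}.$$
We choose distributions $\pi_1,\pi_2,\dots$ in turn, and write
$$P_s=\Big(1-\sum_{r\le s}p_r\Big)U_1+\sum_{r\le s}p_r\pi_r .$$
At stage $s$, put $M=M_{n_s}+1$. Then $M\varphi(M)>n_s$, so $n_sp_s\le\varphi(M)/8$. Also $P_s=(1-p_s)Q+p_s\pi_s$ for a finitely supported $Q$ that is already determined. Let $\pi_s$ be given by Proposition 9.

Let $P=\lim_sP_s$. The total variation distance between $P^{n_s}$ and $P_s^{n_s}$ is at most $n_s\sum_{r>s}p_r\le1/16$. So on $n_s$ examples from $P$, with probability at least $1/16$, the output $h$ is $M$-wide or has $\pi_s(\mathcal X\setminus h)>1/16$.

For $b\in\{1,2\}$, let $D_b$ be the equal mixture of $P$ and the uniform distribution on the interval $\mathcal X\setminus\ell_b$. Both pairs $(D_b,\ell_b)$ have positive distribution $P$. On the event above,
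$$\operatorname{err}_{D_1}(h,\ell_1)+\operatorname{err}_{D_2}(h,\ell_2)=P(\mathcal X\setminus h)+\operatorname{Leb}(h\cap(1,2])\ge\frac1{128M}\ge\frac1{256M_{n_s}}.$$
Hence one of the two expected errors is at least $2^{-13}/M_{n_s}$. The same $b$ works for infinitely many $s$. ∎

## C Proof of Additional Results

### C.1 Proof of Theorem 6

Item 4 with $g(n)=\sqrt n$ implies items 1 and 2.

**Part 1 ($3\Rightarrow4$).** Identify $\mathcal X$ with a subset of $\mathbb N$, and put $s_k=\operatorname{VCdim}((\mathcal C_k)_\cap)$. Given $n$ examples, take the largest $k\le n$ with $2s_k+2\le g(n)$. This $k$ exists for large $n$ and tends to infinity. Define
$$F(S)=\operatorname{CLOS}_{\mathcal C_k}(S)\cap[\max S],\qquad F(\emptyset)=\emptyset.$$
A minimal subset of $S$ with the same closure is a star of $\mathcal C_k$. Together with $\max S$, it forms a core of size $s_k+1$.

The learner draws its output from the distribution of Definition 2(b), applied to the finite set $F(S)$ with $\eta=e^{-n}/n$. If $k$ does not exist or $\mathcal C_k$ does not realize $S$, the output is an arbitrary concept.

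Suppose that $n$ is so large that $\ell\in\mathcal C_k$. Then $F(S)\subseteq\ell$, so the closure of $F(S)$ lies in $\ell$, and the expected false-positive rate is at most $\eta$. The output also contains $F(S)$. For $\varepsilon\ge1/n$, Lemma 1 and Markov's inequality give
$$\Pr[\operatorname{err}>\varepsilon]\le4^{s_k+1}e^{-\varepsilon n/4}+e^{-n}\le e^{g(n)-\varepsilon n/4}.$$
For $\varepsilon<1/n$ the right side exceeds $1$.

**Part 2 ($1\Rightarrow3$ and $2\Rightarrow3$).** For a learner $B$, a distribution $P$ on $\ell$ and $S\sim P^n$, put
$$u_n^B(P)=\mathbb E\,P(\mathcal X\setminus B(S)),\qquad v_n^B(\ell,P)=\sup_{x\notin\ell}\Pr[x\in B(S)],$$
with $\sup\emptyset=0$. Let $A$ be the given learner.

*Step 1 (Both quantities vanish for $A$).* Under item 2, the distributions $D=P$ and $D=\frac12P+\frac12U_x$ show that $u_n^A(P)\to0$ and $v_n^A(\ell,P)\to0$, uniformly in $P$ for each $\ell$.

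Under item 1, $u_n^A(P)=O(R(n))$. Suppose that $v_n^A(\ell,P)\not\to0$. Then there are $c>0$, increasing $n_i$ with $R(n_i)\le4^{-i}$, and points $x_i\notin\ell$ included with probability at least $c$ at sample size $n_i$. Under $D=\frac12P+\frac12\sum_{i\ge1}2^{-i}U_{x_i}$, the expected error at $n_i$ is at least $c2^{-i-1}$. This is not $O(R(n_i))$, a contradiction.

*Step 2 (Countably many pieces).* Say that a proper learner $B$ *$m$-fits* $\ell$ if every finitely supported $Q$ on $\ell$ satisfies
$$u_m^B(Q)\le\tfrac14,\qquad u_n^B(Q)\to0,\qquad v_n^B(\ell,Q)\le\tfrac14\ \text{ for all }n\ge m.$$
We claim that countably many pairs $(B,m)$ fit all of $\mathcal H$ between them. Under item 2, the pairs $(A,m)$ do.

Under item 1 we use a category analogue of the locking sequences of [BB75]. Fix a nonempty $\ell$. The distributions on $\ell$ form a complete metric space under total variation. By Step 1, it is covered by the closed sets
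$$\{P: u_n^A(P)\le mR(n)\text{ and }v_n^A(\ell,P)\le\tfrac14\text{ for all }n\ge m\},\qquad m\in\mathbb N.$$
By Baire's theorem, one of these sets has an interior point. So there are a finitely supported $P_0$ with rational masses and a rational $\gamma\in(0,1)$ such that this set contains $(1-\gamma)P_0+\gamma Q$ for every $Q$ on $\ell$.

Let $B$ replace each example, independently with probability $1-\gamma$, by a draw from $P_0$, and then run $A$. For $n\ge m$ we get $u_n^B(Q)\le mR(n)/\gamma$ and $v_n^B(\ell,Q)\le1/4$. So $B$ $m'$-fits $\ell$ for large $m'$. There are only countably many pairs $(P_0,\gamma)$, which proves the claim.

A *piece* $\mathcal F$ is the set of concepts fitted by one of these pairs $(B,m)$. Let $\mathcal C_k$ be the union of the first $k$ pieces.

*Step 3 (Condition (a)).* Remove one point from a star of $\mathcal F$ with at least three points. What remains is a star $T$ that $\mathcal F$ realizes. Run $B$ on $m$ examples from $U_T$.

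A given $x\in T$ appears with probability at most $m/|T|$. Conditionally on its absence, the sample is drawn from $U_{T\setminus\{x\}}$. Some concept of $\mathcal F$ contains $T\setminus\{x\}$ and omits $x$, so $x$ is then included with probability at most $1/4$. Hence
$$\tfrac14\ge u_m^B(U_T)\ge\tfrac34-m/|T|,$$
and $|T|\le2m$. Every star of $\mathcal C_k$ is a union of $k$ stars of pieces, so (a) holds.

*Step 4 (Condition (b)).* Fix $\eta>0$ and a finite nonempty $S$ realized by $\mathcal C_k$. Let $h_t$ be the output of $A$ on $t$ examples from $U_S$, and put
$$L_t=\{x:\Pr[x\in h_t]>\eta/2\}.$$
By Step 1, *every* $h\in\mathcal H_S$ contains $L_t$ for all large $t$.

Let $\mathcal F$ be a piece realizing $S$, with pair $(B,m)$. Let $f$ be the output of $B$ on a sufficiently large sample from $U_S$. Then $\Pr[S\subseteq f]\ge1/2$, and each $x\notin\operatorname{CLOS}_{\mathcal F}(S)$ has $\Pr[x\in f]\le1/4$.

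Since $B$ is proper, the events
$$\{S\subseteq f,\text{ and }L_t\subseteq f\text{ for all }t\ge N\}$$
increase to $\{S\subseteq f\}$ as $N\to\infty$. For some $N$, this event has probability more than $1/4$. It follows that $L_t\subseteq\operatorname{CLOS}_{\mathcal F}(S)$ for all $t\ge N$.

Intersecting over the finitely many pieces of $\mathcal C_k$ that realize $S$, we get $L_t\subseteq\operatorname{CLOS}_{\mathcal C_k}(S)$ for large $t$. For large $t$ we also have $\Pr[S\not\subseteq h_t]\le\eta/2$. Replace $h_t$ on that event by a fixed member of $\mathcal H_S$. The resulting distribution witnesses (b).

**Part 3 (The rate $1/n$ can be unattainable).** The cofinite subsets of $\mathbb N$ satisfy SES by Proposition 2. Consider any learner whose expected error tends to zero uniformly in $D$ for each target. Fix $s$, and let $P$ put mass $1/n$ on each of $1,\dots,s$ and the rest on $s+1$.

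For large $n$, each $x\le s$ is absent from the sample with probability at least $1/4$. Conditionally on this, the sample is i.i.d. from a distribution on the target $\mathbb N\setminus\{x\}$. For large $n$, the learner then omits $x$ with probability at least $1/2$. Its expected error on the target $\mathbb N$ with $D=P$ is therefore at least $s/(8n)$, and $s$ was arbitrary. ∎

**Classes of finite VC dimension.** The proof of $2\Rightarrow3$ works on any domain, if Step 4 uses outer probability, which is continuous along increasing unions. Conversely, suppose that SES holds and $\operatorname{VCdim}(\mathcal H)=d<\infty$. Apply Definition 2(b) to the sample itself, with $k=n$ and $\eta=e^{-n}$. The output is consistent with the sample. For countably supported $D$, the realizable VC bound and Markov's inequality then give sample complexity $O((d\log\frac2\varepsilon+\log\frac2\delta)/\varepsilon)+\min\{k:\ell\in\mathcal C_k\}$, as in [BMMZ26, Theorem 4].

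### C.2 Proof of Theorem 7

**The class.** Replace $(0,1]$ by a disjoint union $Z=\bigsqcup_{i\ge0}Z_i$, where $|Z_i|=\aleph_{2^{i+1}}$. Distributions are countably supported on $Z$ and Borel on $(1,2]$. A set is now *simple* if:

- its trace on $(1,2]$ is simple in the earlier sense; and
- it contains $Z_i$ for all but finitely many $i$, and meets each remaining $Z_i$ in a finite set.

It is *$K$-thin* if its trace on $Z_i$ is finite whenever $2^i\le K$. Define $\ell_1$, $\ell_2$ and $\mathcal H_\varphi$ as before, with $Z$ in place of $(0,1]$. Property (1) still holds.

**Upper bounds.** Keep both rules unchanged on $(1,2]$. Let $\Pi_K(S)$ have trace $S\cap Z_i$ on $Z_i$ if $i<j$ and $|S\cap Z_i|\le j$, and let it contain $Z_i$ otherwise. This rule has cores of size $j!+j(j+1)\le2K$. Once $K$ exceeds a constant depending on $\ell$, it maps finite subsets of $\ell$ into $\ell$.

For $\Gamma_K$ we use the monotone compression theorem of [BHMSY19]: if $|Y|\le\aleph_r$, there is a map $\rho$ from subsets of $Y$ of size at most $r+1$ to finite subsets of $Y$, such that every finite $S\subseteq Y$ lies in $\rho(T)$ for some $T\subseteq S$.

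On each $Z_i$ with $2^i\le K$, let $\Gamma_K(S)$ be the union of $\rho(T)$ over all $T\subseteq S\cap Z_i$ of size at most $2^{i+1}+1$. Let it contain every other $Z_i$. This rule is monotone and $K$-thin, and it has cores of size $\sum_{2^i\le K}(2^{i+1}+1)\le5K$.

The earlier proofs now apply with cores of size $7K$. The constant $32$ in Theorem 3 becomes $128$, and the constant $2$ in Theorem 5 becomes $7$.

**Lower bounds.** It suffices to prove Proposition 9 for an arbitrary learner. The point $1$ in Appendices B.3 and B.4 is then replaced by any point of $Z$.

Choose $i$ with $2^i\le K<2^{i+1}$. For finite $T\subseteq Z_i$, let $\psi(T)$ be the set of $y\in Z_i$ with the following property: on some length-$n$ sample from $T\cup\operatorname{supp}Q$, the output has positive probability of being $K$-thin and containing $y$.

The set $\psi(T)$ is countable. Indeed, there are finitely many such samples. By the reverse Fatou lemma, a random finite set cannot contain each of infinitely many points with probability at least $c>0$.

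We now use Kuratowski's free-set argument [Kur51]. Fix sets $Y_t\subseteq Z_i$ of size $\aleph_t$ for $t\in[K]$. Choose $x_K,\dots,x_1$ in this order, with $x_t\in Y_t$ outside
$$\bigcup_{y_1\in Y_1,\dots,y_{t-1}\in Y_{t-1}}\psi(\{y_1,\dots,y_{t-1},x_{t+1},\dots,x_K\}).$$
This is possible because the union has size at most $\aleph_{t-1}$. Then $x_t\notin\psi(\{x_r:r\ne t\})$ for every $t$. So, almost surely, a $K$-thin output omits every $x_t$ with $t\notin\mathbf I$. With probability at least $1/2$, there are at least $3K/4$ such indices. Together with (1), this proves the proposition. ∎

**Why the larger domain is needed.** Assume the continuum hypothesis. Then there are integer functions $(g_\alpha)_{\alpha<\omega_1}$, with $g_\alpha(u)>u$, that are increasing and cofinal under eventual domination. For $x\in(0,1]$, let $\nu_x(u)$ be the position of the first one after position $u$.

Given $S$, take the least $\alpha$ such that $g_\alpha$ eventually dominates $\nu_x$ for all $x\in S\cap(0,1]$. Then take the least $u$ from which all these dominations hold. Put $a_1=g_\alpha(u)$ and $a_{t+1}=g_\alpha(a_t)$. This version of $\Gamma_K$ has cores of size $2$ for every $K$: one point determines $\alpha$, and one determines $u$.

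The rule is also universally measurable. For any distribution, the Borel–Cantelli lemma gives one $g_\beta$ that eventually dominates $\nu_x$ for almost every $x\in(0,1]$, and the rule is Borel on those points. With this rule, $M$ can be made arbitrarily large at no cost in examples. Hence the Borel assumption in Theorems 3 and 5 cannot be removed in ZFC for the classes on the real line.
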